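# THE LOCAL TOPOLOGY OF FEASIBLE SETS OF REGULAR INCLUSION CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sets can be described by a constraint $0\in F(x)$ satisfying Dien's regularity condition, where $F$ is a locally Lipschitz map between Hilbert spaces with closed convex values. At a regular point $\bar x$, the complement of the feasible set has the same local homology as the complement of $F(\bar x)$ at the origin. For finitely many variables, this determines the local cohomology and the dimension of the feasible set. We then classify, up to homeomorphism, the polyhedral germs of dimension at most three that occur, and the compact polyhedra of dimension at most two that are fixed point sets of convex-valued contractions of Euclidean spaces. Applications to switching, cardinality and vanishing constraints are given.

**Keywords:** inclusion constraint, regularity, feasible set, local homology, multivalued contraction

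## 1 Introduction

Let $F:X\to Y$ be a locally Lipschitz set-valued map between Hilbert spaces, with nonempty closed convex values. The constraint

$$0\in F(x) \tag{1}$$

covers equalities, inequalities and, more generally, the condition

$$g(x)\in K, \tag{2}$$

where $g$ is locally Lipschitz and $K$ is closed and convex. Dien [1] introduced a regularity condition for (1) in terms of the support function of $F$. Tinh [2] uses it, together with a closedness assumption called the Cl-property, to obtain KKT conditions for vector problems.

Regularity is a property of the description $F$, and the feasible set

$$S:=\{x:0\in F(x)\}$$

has many descriptions. If one of them fails to be regular, it is natural to look for another. This leads to our question: *which sets have a regular description?*

Some special cases are understood. Smooth systems satisfying the Mangasarian–Fromovitz condition define manifolds with boundary [3]. One regular Lipschitz inequality in $\mathbb R^n$ describes exactly the epi-Lipschitz sets [4]. Fixed point sets of convex-valued contractions are absolute retracts [5], and lower bounds for their dimension are known [6]. Efficient sets of smooth strongly convex vector problems are simplices under a rank assumption [7]. In general, however, regular feasible sets are not manifolds, and their dimension varies from point to point. Even for equations, the usual reduction to an inverse function theorem is unavailable [8].

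We prove that a strong restriction nevertheless holds. For $X=\mathbb R^n$, the local cohomology of $S$ at a regular point is either zero or $\mathbb Z$ in a single degree, and the convex set $F(\bar x)$ decides which. The Cl-property is not needed. This restriction and a second one, which relates nearby points, give a complete answer up to homeomorphism for polyhedra of dimension at most three. Under the Cl-property, we also give an exact answer, in every dimension, at points where $S$ separates the space. No general converse in higher dimensions is claimed.

Section 2 recalls definitions and known facts. Section 3 constructs deformations of the set of infeasible points. Studying that set through separating functionals is in the spirit of Dowker's theorem on relations [9]. Section 4 computes the local homology. Section 5 contains the classification and examples.

All balls are open, and (co)homology has integer coefficients, with $\widetilde H_{-1}(\emptyset)=\mathbb Z$. The dimension of a topological space is its covering dimension.

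## 2 Preliminaries

We identify $X$ and $Y$ with their duals. Since the questions are local, $F$ need only be defined near the point considered. Set

$$C_F(p,x):=\sup_{y\in F(x)}\langle p,y\rangle .$$

On a ball where $F$ has Lipschitz constant $\alpha$, the cone $Y_F^*:=\{p:C_F(p,x)<\infty\}$ does not depend on $x$. For $p\in Y_F^*$, the function $C_F(p,\cdot)$ has Lipschitz constant $\alpha\|p\|$. Its Clarke gradient [10] is denoted by $\partial C_F(p,x)$.

A point $\bar x\in S$ is *regular* [1, 2] if there are a ball $U=B(\bar x,\rho)$ and numbers $\gamma,\delta>0$ such that

$$C_F(p,x)+\delta\|x^*\|\ge\gamma\|p\|,\qquad \forall x\in U,\ p\in Y_F^*,\ x^*\in\partial C_F(p,x). \tag{3}$$

The regular points form an open subset of $S$. Since $C_F(p,x)\ge-\alpha\|p\|\|x-\bar x\|$, a sufficient condition for regularity is that, for some $c>0$,

$$\|x^*\|\ge c\|p\|,\qquad \forall x\in U,\ p\in Y_F^*,\ x^*\in\partial C_F(p,x). \tag{4}$$

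The map $F$ has the *Cl-property* if the graph of $(p,x)\mapsto\partial C_F(p,x)$ is sequentially closed, for weak convergence of $p$ in $Y_F^*$ and of $x^*$, and strong convergence of $x$.

At a regular point, we shrink $U$ so that $F$ is $\alpha$-Lipschitz on $U$ and $\alpha\rho<\gamma/4$. Put $\kappa:=\gamma/(4\delta)$. The first lemma is the standard pseudo-gradient construction [11].

**Lemma 2.1** *Let $\|p\|=1$ and $C_F(p,\bar x)<\gamma/4$. There is a locally Lipschitz vector field on $U$, of norm at most one, along whose trajectories $C_F(p,\cdot)$ decreases at rate at least $\kappa$.*

*Proof.* We have $C_F(p,x)<\gamma/2$ on $U$. By (3), the element $x^*$ of least norm in $\partial C_F(p,x)$ satisfies $\|x^*\|>2\kappa$. The Clarke derivative in the direction $-x^*/\|x^*\|$ is therefore less than $-\kappa$ at $x$, and hence near $x$. Combine these directions by a locally Lipschitz partition of unity. The inequality is preserved because the Clarke derivative is convex in the direction. ∎

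**Lemma 2.2** *Let $F:\mathbb R^n\to\mathbb R^m$ be Lipschitz and positively homogeneous. If $F$ is the convex hull of finitely many $C^1$ maps near each nonzero point, then it has the Cl-property.*

*Proof.* Near $x\ne0$, write $F=\operatorname{co}\{v_i\}$. Then $\partial C_F(p,x)$ is the convex hull of the vectors $Dv_i(x)^*p$ with $i$ active, which gives closedness at such points. Moreover, $\partial C_F(p,tx)=\partial C_F(p,x)$ for $t>0$, and

$$\partial C_F(p,0)=\operatorname{co}\bigcup_{\|x\|=1}\partial C_F(p,x).$$

Closedness at $x=0$ follows from compactness of the sphere and Carathéodory's theorem. ∎

An inverse system of groups $(E_r)$, $r\downarrow0$, is *null* if for every $R$ the map $E_r\to E_R$ is zero for some $r$. A morphism of systems with null kernel and cokernel is a *pro-isomorphism*. It induces an isomorphism of inverse limits, and one of the two systems is null if and only if the other is.

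Let $H_c^*$ denote Čech cohomology with compact supports. For a locally compact metric space $S$, define the *local cohomology*

$$\mathcal H^k(S,x):=\varprojlim H_c^k(V),$$

where $V$ runs over the open neighborhoods of $x$. It is a topological invariant. At a point of a polyhedron with link $L$, it equals $\widetilde H^{k-1}(L)$. We use two classical facts.

**Duality** [12, VIII.7]. For $S\subset\mathbb R^n$ closed and $B$ a ball, there is an isomorphism $H_c^k(S\cap B)\cong\widetilde H_{n-k-1}(B\setminus S)$, natural with respect to inclusions of balls.

**Dimension** [13, II.16]. The dimension of a nonempty locally compact subset of $\mathbb R^n$ is the largest $d$ such that $H_c^d(V)\neq0$ for some relatively open subset $V$.

## 3 Deformation

In this section, $\bar x$ is a regular point. Set

$$G_r:=\{(x,y):\|x-\bar x\|<r,\ \|y\|<r,\ y\notin F(x)\}.$$

Its slices $y=0$ and $x=\bar x$ are identified, respectively, with

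$$A_r:=B(\bar x,r)\setminus S,\qquad D_r:=B(0,r)\setminus F(\bar x).$$

Put $b:=1+\alpha+2/\kappa$, and assume that $br<\rho$ and $(1+\alpha)r<\gamma/4$. In the next two lemmas, $Z$ is a compact polyhedron and $z\mapsto(x(z),y(z))$ is a continuous map from $Z$ to $G_r$.

**Lemma 3.1** *There is a continuous field of unit vectors $p:Z\to Y_F^*$ such that*

$$C_F(p(z),x(z))<\langle p(z),y(z)\rangle,\qquad\forall z\in Z, \tag{5}$$

*and $z\mapsto C_F(p(z),\cdot)$ is continuous for the uniform norm on $U$.*

*Proof.* A functional strictly separating $y(z)$ from $F(x(z))$ also works for nearby $z$. Choose finitely many such functionals $p_i$ and a subordinate partition of unity $\theta_i$. By sublinearity and compactness, the field $\sum_i(\theta_i(z)+\varepsilon)p_i$ satisfies (5) for small $\varepsilon>0$. In particular, it never vanishes.

The functions $\theta\mapsto C_F(\sum_i\theta_ip_i,x)$, $x\in U$, are convex and uniformly bounded on bounded subsets of the nonnegative orthant. Hence they are equi-Lipschitz on compact subsets of its interior. Normalizing the field completes the proof. ∎

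Without the Cl-property, descent directions need not depend continuously on $p$. The next lemma avoids this difficulty by composing a bounded number of flows.

**Lemma 3.2** *There is a continuous map $\xi:Z\times[0,2r/\kappa]\to U$ such that $\|\xi(z,t)-x(z)\|\le t$ and*

$$C_F(p(z),\xi(z,t))<\langle p(z),y(z)\rangle-\kappa t .$$

*Proof.* By (5), $C_F(p(z),\bar x)<(1+\alpha)r$, so Lemma 2.1 applies to every $p(z)$. Let $d:=\dim Z$. Choose $\varepsilon>0$ so that the two sides of (5) always differ by more than $2(d+1)\varepsilon$.

By Lemma 3.1, there are an open cover $O_1,\dots,O_k$ of $Z$, of multiplicity at most $d+1$, and points $z_i\in O_i$ with

$$\sup_{x\in U}|C_F(p(z),x)-C_F(p(z_i),x)|<\varepsilon,\qquad\forall z\in O_i .$$

Let $(\theta_i)$ be a subordinate partition of unity, and let $\eta_i^t$ be the flow given by Lemma 2.1 for $p(z_i)$. Define

$$\xi(z,t):=\eta_k^{t\theta_k(z)}\circ\cdots\circ\eta_1^{t\theta_1(z)}(x(z)).$$

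The total distance travelled is at most $t$, so all trajectories stay in $U$. A factor with $\theta_i(z)>0$ lowers $C_F(p(z),\cdot)$ by at least $\kappa t\theta_i(z)-2\varepsilon$. There are at most $d+1$ such factors, and the others are the identity. Summing gives the assertion. ∎

**Lemma 3.3** *The inclusions $A_r\subset G_r\supset D_r$ induce pro-isomorphisms in reduced singular homology.*

*Proof.* Take a map $Z\to G_r$ as above. First move $x(z)$ along $\xi(z,t)$, keeping $y(z)$ fixed. At time $2r/\kappa$ we have $C_F(p(z),\xi)<-r$. We can then move $y(z)$ linearly to $0$, and $p(z)$ separates throughout. This homotopy stays in $G_{br}$ and ends in $A_{br}$. Points which start in $A_r$ stay in $A_{br}$.

Every relative singular homology class is carried by a map from a compact polyhedral pair. Therefore $H_*(G_r,A_r)\to H_*(G_{br},A_{br})$ is zero.

For the other slice, first move $y(z)$ linearly to $y(z)+\alpha rp(z)$, and then move $x(z)$ linearly to $\bar x$. By (5) and the Lipschitz property, $p(z)$ again separates throughout. Thus $H_*(G_r,D_r)\to H_*(G_{br},D_{br})$ is zero. The exact sequences of the two pairs finish the proof. ∎

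**Definition 3.1** *A feasible point $x$ is **inner of codimension $m$** if $F(x)$ lies in a closed subspace $M\subset Y$ of finite codimension $m$ and contains a ball of $M$ centered at $0$.*

If $\dim Y<\infty$, this means that $0$ is in the relative interior of $F(x)$ and $m=\dim Y-\dim F(x)$.

**Lemma 3.4** *If $\bar x$ is inner of codimension $m$, then for small $r$ the set $D_r$ deformation retracts onto a sphere centered at $0$ in $M^\perp$. Otherwise, all the systems $\widetilde H_j(D_r)$ are null.*

*Proof.* In the first case, $D_r=B(0,r)\setminus M$ for small $r$. Suppose that $\bar x$ is not inner, and put $K:=F(\bar x)$. One of the following cases holds.

i) There is $e\in K$ such that $-te\notin K$ for all $t>0$. Given $R$, fix $t\in(0,1)$ with $t\|e\|<R/2$ and a ball $W\subset D_R$ centered at $-te$. By convexity, $y\notin K$ implies $(1+s)y-se\notin K$ for $s\ge0$. For small $r$, letting $s$ run from $0$ to $t$ deforms the nonempty set $D_r$ into $W$ within $D_R$.

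ii) The cone $M$ generated by $K$ is a linear subspace. Suppose that it has a finite-dimensional algebraic complement, with closed unit ball $Q$. Then $K+Q$ is closed, convex and absorbing, hence a neighborhood of $0$. It follows that $K$ contains a ball of $M$ centered at $0$. As $K$ is closed, so is $M$, and $\bar x$ is inner, a contradiction.

Thus $M$ has infinite algebraic codimension, and in particular $D_r\neq\emptyset$. Any map from a compact polyhedron to the open set $D_r$ is homotopic there to a map with values in a finite-dimensional subspace $E$. Choose $e\notin M+E$ with $\|e\|<r$. The segments to $e$ contract this map within $D_r$. ∎

## 4 Local homology

Lemmas 3.3 and 3.4 give our first main result.

**Theorem 4.1** *Let $X,Y$ be Hilbert spaces and let $\bar x$ be regular. The system $\widetilde H_j(B(\bar x,r)\setminus S)$ is null unless $\bar x$ is inner of codimension $j+1$. In that case, its inverse limit is $\mathbb Z$.*

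We record an estimate at an inner point $\bar x$. Let $F(\bar x)$ contain the ball of radius $a$ in $M$, and let $\pi$ be the orthogonal projection onto $M^\perp$. If $(x,y)\in G_R$ and $C_F(p,x)<\langle p,y\rangle$, then

$$a\|p-\pi p\|\le C_F(p,\bar x)<(1+\alpha)R\|p\|. \tag{6}$$

In particular, $\pi p\ne0$ when $R$ is small. This applies to

$$q(x,y):=y-\operatorname{proj}_{F(x)}y,$$

which is continuous, since the metric projection in a Hilbert space depends continuously on the point and, in the Hausdorff distance, on the convex set.

**Theorem 4.2** *Let $X=\mathbb R^n$ and let $Y$ be a Hilbert space.*

*(a) At a regular point $\bar x$, we have $\mathcal H^k(S,\bar x)=\mathbb Z$ if $\bar x$ is inner of codimension $n-k$, and $\mathcal H^k(S,\bar x)=0$ otherwise.*

*(b) Suppose that $\bar x$ is regular and $\mathcal H^k(S,\bar x)\ne0$. For every sufficiently small open neighborhood $V$ of $\bar x$ in $S$ and every $x_1\in V$, the natural map $\mathcal H^k(S,x_1)\to H_c^k(V)$ is injective.*

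*(c) If $V$ is a nonempty open subset of $S$ consisting of regular points, then*

$$\dim V=\max\{n-m: V\text{ contains an inner point of codimension }m\}.$$

*If also $\dim Y<\infty$, then*

$$\dim V=n-\dim Y+\max_{x\in V}\dim F(x). \tag{7}$$

*Proof.* (a) This follows from Theorem 4.1 and duality. Moreover, whenever the group is zero, its defining system is null.

(b) Put $m:=n-k$. Choose $R$ so small that all points of $S\cap B(\bar x,R)$ are regular and $\omega:=\pi q$ maps $G_R$ to $M^\perp\setminus\{0\}$. Let $V\subset B(\bar x,R)$. By (a), we may assume that $x_1$ is inner of codimension $m$, with subspace $M_1$.

For small nonzero $y\in M_1^\perp$, we have $q(x_1,y)=y$, so $\pi y\neq0$. Hence $\pi:M_1^\perp\to M^\perp$ is an isomorphism. Apply Lemmas 3.3 and 3.4 at $x_1$. They show that a generator of $\varprojlim_s\widetilde H_{m-1}(B(x_1,s)\setminus S)$ is represented in $G_R$ by a small sphere in $\{x_1\}\times M_1^\perp$. The map $\omega$ sends this sphere to a generator of $\widetilde H_{m-1}(M^\perp\setminus\{0\})$.

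The inverse limit therefore injects into $\widetilde H_{m-1}(A_R)$. By duality, $\mathcal H^k(S,x_1)$ injects into $H_c^k(S\cap B(\bar x,R))$, and this map factors through $H_c^k(V)$.

(c) Let $d:=\dim V$. By (a), every inner point in $V$ satisfies $n-m\le d$. Choose an open set $V'\subset V$ with $H_c^d(V')\ne0$, and suppose that $V'$ has no inner point of codimension $n-d$. Then $V'$ is covered by open sets $V_i$ for which $H_c^d(V_i)\to H_c^d(V')$ is zero. Since $H_c^{d+1}$ vanishes on all open subsets of $V$, the Mayer–Vietoris sequence and passage to the direct limit show that $\bigoplus_iH_c^d(V_i)\to H_c^d(V')$ is onto. This contradiction proves the first formula.

In particular, inner points are dense in $V$. If $\dim Y<\infty$, the function $\dim F(x)$ is lower semicontinuous. It attains its maximum over $V$ on an open subset, hence at an inner point. This gives (7). ∎

We say that $S$ *separates $X$ at $\bar x$* if, for some $R$, every smaller ball centered at $\bar x$ meets at least two components of $A_R$. An open set is a *Lipschitz domain at $\bar x$* if it coincides near $\bar x$ with $\{\varphi<0\}$, where $\varphi$ is Lipschitz, $\varphi(\bar x)=0$, and $\varphi(x+tu)=\varphi(x)-t$ for a fixed unit vector $u$. In other words, it is the strict epigraph of a Lipschitz function.

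**Theorem 4.3** *Let a closed subset $S$ of a Hilbert space $X$ separate $X$ at $\bar x\in S$. Then $S$ has, near $\bar x$, a regular description with the Cl-property if and only if its complement is locally the disjoint union of two Lipschitz domains at $\bar x$.*

*Proof.* Suppose that such a description exists. By Theorem 4.1, $\bar x$ is inner with $M^\perp=\mathbb Rp_0$, where $\|p_0\|=1$. For small $r$, (6) splits $A_r$ into the open sets

$$\Omega_\pm:=\{x\in A_r:\pm\langle q(x,0),p_0\rangle>0\}.$$

For $x\in A_r$, the convex set $\{p:C_F(p,x)<0\}$ misses $p_0^\perp$. Thus any of its elements determines to which $\Omega_\pm$ the point $x$ belongs. By (6), its unit vectors are close to the corresponding $\pm p_0$.

Since $C_F(p_0,\bar x)=0$, condition (3) separates $0$ from $\partial C_F(p_0,\bar x)$. By the Cl-property and weak compactness, there is an open circular cone $T$ along which $C_F(p,\cdot)$ strictly decreases near $\bar x$, simultaneously for all $p\in Y_F^*$ near $p_0$. After decreasing $r$, we obtain

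$$(x+T)\cap B(\bar x,r)\subset\Omega_+,\qquad\forall x\in\Omega_+\cup\{\bar x\}.$$

As $\bar x\notin\Omega_+$, the set $\Omega_+$ is near $\bar x$ a strict Lipschitz epigraph in the direction of the axis of $T$. The same argument applies to $\Omega_-$.

Conversely, let $\varphi_\pm,u_\pm$ define the two domains, and let $\Lambda\ge1$ be a common Lipschitz constant. If $x\in\Omega_+$ is near $\bar x$, then $\varphi_-(x)\ge0$ and $x+\varphi_-(x)u_-$ lies in the closure of $\Omega_-$. Hence $\varphi_+(x)\ge-\Lambda\varphi_-(x)$. The symmetric inequality holds on $\Omega_-$.

The functions $h_\pm:=\max\{\varphi_\pm,\Lambda\varphi_\pm\}$ therefore satisfy $h_++h_-\ge0$ near $\bar x$, and $F(x):=[-h_-(x),h_+(x)]$ describes $S$. Since $h_\pm$ decreases along $u_\pm$ at rate at least one, (4) holds. The Cl-property follows from the closedness of $\partial h_\pm$. ∎

## 5 Classification

Take finitely many segments and compact connected surfaces, called *pieces*, and identify finitely many disjoint pairs of their boundary points. The *gluing graph* has a vertex for each piece and an edge for each pair. Suppose that all pieces are segments or discs. We call the resulting space a *cactus* if the graph is a tree, and a *necklace* if it is a cycle. A single point also counts as a cactus.

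**Lemma 5.1** *Let $L$ be a compact connected polyhedron of dimension one or two. If $\bigoplus_k\mathcal H^k(L,x)$ is $0$ or $\mathbb Z$ at every point, then $L$ is obtained from pieces as above. If, in addition, $L$ is acyclic, then it is a cactus.*

*Proof.* Triangulate $L$. At an interior point of an edge lying in $s\ge1$ triangles, the local cohomology has rank $s-1$. Hence $s\le2$, and every vertex link is a disjoint union of points, paths and circles. By the hypothesis, it is a circle or has one or two components, each a point or a path.

Split in two every vertex whose link has two components. All links become connected. The components of the resulting complex are therefore segments or surfaces, and the split vertices lie on their boundaries.

In positive degrees, the homology of $L$ is the direct sum of the homologies of the pieces and of the gluing graph. The last assertion follows. ∎

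To realize cacti, we use finite families $(v_i)$ of smooth maps $\mathbb R^N\to\mathbb R^N$. Such a family is *dissipative* if $v_i+\mathrm{id}$ and $Dv_i$ are bounded and, for some $c>0$,

$$\langle Dv_i(x)u,u\rangle\le-c\|u\|^2,\qquad\forall i,x,u. \tag{8}$$

A probability vector $\lambda$ is a *weight at $x$* if $\sum_i\lambda_iv_i(x)=0$. The points having a weight form a compact set $Z$, the *zero set* of the family.

**Lemma 5.2** *Every cactus is homeomorphic to the zero set of a dissipative family.*

*Proof.* For a point, take $v(x)=-x$. Otherwise, we use families with at least two members. Call $z\in Z$ a *corner* if there are an index $j$, numbers $\ell_i$ and an open neighborhood $W$ of $z$ with the following properties:

- $v_j(z)=0$, $\ell_j=1$, and $0\le\ell_i<1$ for $i\ne j$;
- for each $x\in Z\cap W$, the number $\mu(x):=\sum_i\lambda_i\ell_i$ is the same for all weights $\lambda$ at $x$.

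The function $\mu$ is continuous, by compactness of the simplex. Since $v_j$ has only one zero, $\mu(x)=1$ exactly when $x=z$.

A segment or convex polygon with vertices $a_i$ is the zero set of $v_i(x)=a_i-x$. Its vertices are corners: take for $\ell_i$ the values of a suitable affine function at $a_i$. We show how to attach a new piece at a corner $z$ while keeping any finite list of other corners.

*Step 1: attaching a segment.* Let $\sigma:=\min_{i\ne j}(1-\ell_i)$. Choose a smooth $\psi:\mathbb R^N\to[0,1]$ with compact support in $W$, vanishing near the other listed corners, and with $\psi(z)=1$. For $\varepsilon>0$, put $y_1:=(1-\sigma/2)\varepsilon$. Choose a smooth nondecreasing function $\chi$ which is $0$ for $y\le(1-\sigma)\varepsilon$ and equals $1$ exactly for $y\ge y_1$. For $\Lambda>0$, define on $\mathbb R^N\times\mathbb R$

$$v_i'(x,y):=\Big((1-\chi(y))v_i(x)+\chi(y)v_j(x),\ \ \varepsilon\ell_i\psi(x)-y-\Lambda(1-\ell_i)\chi(y)\Big).$$

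Let $C$ bound all $\|v_i-v_j\|$. For $i\ne j$, the quadratic form of $Dv_i'$ at $(u,s)$ is at most

$$-c\|u\|^2+(C\chi'+\varepsilon\|\nabla\psi\|)\|u\||s|-(1+\Lambda\sigma\chi')s^2.$$

For $i=j$, the terms with $\chi'$ are absent. Choose first $\varepsilon$ small, then $\chi$, and finally $\Lambda>C^2\sup\chi'/(c\sigma)$. The form is then at most $-(c\|u\|^2+s^2)/2$, so the new family is dissipative.

For a probability vector $\lambda$, put $a:=\sum_i\lambda_i\ell_i$. It is a weight at $(x,y)$ exactly when

$$\lambda':=(1-\chi(y))\lambda+\chi(y)e_j\ \text{ is an old weight at }x,\qquad y+\Lambda(1-a)\chi(y)=\varepsilon a\psi(x). \tag{9}$$

Where $\psi(x)=0$, this gives $y=0$ and leaves the weights unchanged. Thus the other corners are kept.

Let $x\in Z\cap W$, $x\ne z$. By (9), $(1-\chi(y))(1-a)=1-\mu(x)>0$. Hence $y<y_1$ and

$$y+\frac{1-\mu(x)}{1-\chi(y)}\big(\Lambda\chi(y)+\varepsilon\psi(x)\big)=\varepsilon\psi(x). \tag{10}$$

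The left side is strictly increasing in $y$, is at most $\varepsilon\psi(x)$ at $0$, and tends to infinity as $y\uparrow y_1$. So (10) has a unique root $y(x)\in[0,y_1)$, continuous in $x$. As $x\to z$, we have $y(x)\to y_1$, since by (10) any smaller cluster value would equal $\varepsilon$.

This root does give a point of the new zero set. Take an old weight $\lambda'$ at $x$ and set $\lambda:=(\lambda'-\chi e_j)/(1-\chi)$, where $\chi=\chi(y(x))$. We only need $\lambda_j'\ge\chi$. If $\chi>0$, then $y>(1-\sigma)\varepsilon$, and (10) yields $(1-\mu)/(1-\chi)\le1-y/\varepsilon<\sigma$. Therefore

$$\sigma(1-\lambda'_j)\le1-\mu<\sigma(1-\chi),$$

as required.

Finally, let $x=z$. If $\chi(y)<1$, then (9) gives $a=1$ and $y=\varepsilon$, a contradiction. Hence $\chi(y)=1$ and

$$a=a(y):=\frac{y+\Lambda}{\varepsilon+\Lambda}. \tag{11}$$

Every $y\in[y_1,\varepsilon]$ occurs, because $a(y_1)>1-\sigma$. The new zero set is thus the graph of a continuous function on $Z$, with the segment $\{z\}\times[y_1,\varepsilon]$ attached at $(z,y_1)$. By (11), its free endpoint is a corner.

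*Step 2: attaching a disc.* Perform Step 1 first. Choose any finite number of distinct values $\alpha_k\in(a(y_1),1)$, and put $h_k:=(\alpha_k-\min_i\ell_i)(1-\alpha_k)$. Each $(\alpha_k,h_k)$ is a vertex of the polygon

$$\Pi:=\operatorname{co}\big(\{(\ell_i,0)\}_i\cup\{(\alpha_k,h_k)\}_k\big).$$

Fix $i_0\neq j$. Let $u_k$ be the convex combination of $v_j'$ and $v_{i_0}'$ for which the same combination of $\ell_j$ and $\ell_{i_0}$ equals $\alpha_k$. Let $\beta$ be smooth and bounded, zero for $y\le y_1$ and positive for $y>y_1$. With a new real variable $w$, take the maps

$$(v_i',\,-w),\qquad (u_k,\ \beta(y)h_k-w).$$

They form a dissipative family if $\sup|\beta'|$ is small.

Its zero set projects onto that of $(v_i')$. Where $y\le y_1$, we have $w=0$. Over the attached segment, (11) shows that the zero set is

$$\{(z,y,\beta(y)h):y_1\le y\le\varepsilon,\ (a(y),h)\in\Pi\}.$$

This is a disc attached at one boundary point. For $y>y_1$, a point of this disc determines both $a$ and $h$. Affine functions exposing the vertices $(\alpha_k,h_k)$ therefore make the corresponding boundary points corners. At a previously listed corner, assign to $u_k$ the corresponding convex combination of that corner's numbers $\ell_i$. This value is less than one because $u_k$ involves $v_j'$, so the corner is kept.

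Now root the gluing tree and attach the pieces successively, using corners in the required cyclic order on each disc. ∎

Our first classification is a converse, in low dimension, to Ricceri's theorem [5]: the fixed point set of a contraction of a Banach space with nonempty closed convex values is an absolute retract.

**Theorem 5.1** *A compact polyhedron of dimension at most two is homeomorphic to the fixed point set of a contraction of some $\mathbb R^N$ with nonempty closed convex values if and only if it is a cactus.*

*Proof.* If $\Phi$ has Lipschitz constant $\theta<1$, then $F:=\Phi-\mathrm{id}$ satisfies (4) with $c=1-\theta$. Its feasible set is contractible by Ricceri's theorem. Necessity follows from Theorem 4.2(a) and Lemma 5.1.

Conversely, take the family given by Lemma 5.2. By (8) and the boundedness of $Dv_i$, each $\mathrm{id}+\tau v_i$ is a contraction for small $\tau>0$. Their convex hull is a contraction whose fixed point set is $Z$. ∎

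**Theorem 5.2** *Let $P$ be a polyhedron of dimension at most three, and let $o\in P$ have link $L$. The germ $(P,o)$ is homeomorphic to the germ of a feasible set at a regular point, for some $X=\mathbb R^n$ and some Hilbert space $Y$, if and only if $L$ is one of the following:*

*(i) the empty set or the two-dimensional sphere;*

*(ii) a cactus or a disjoint union of two cacti;*

*(iii) a necklace, an annulus or a Möbius band.*

*In each case, one can take $Y$ finite-dimensional and $F$ compact-valued with the Cl-property.*

*Proof.* For the "only if" part, identify a small neighborhood of $o$ with an open cone $V$ over $L$, consisting of regular points. At a point of the ray over $x\in L$, the local cohomology is that of $(L,x)$ shifted by one degree. By Theorem 4.2(a), Lemma 5.1 applies to every component of $L$ other than a point. At $o$, the same theorem says that the total reduced cohomology of $L$ is $0$ or $\mathbb Z$. The same then holds for homology.

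If this homology is zero, $L$ is a cactus. If it lies in degree $-1$ or $0$, then $L$ is empty or consists of two cacti. If it lies in degree $2$, one piece is a sphere. Having no boundary, this piece is all of $L$.

Suppose that it lies in degree $1$. Either one piece is an annulus or a Möbius band and the gluing graph is a tree, or all pieces are discs and segments and the graph has exactly one cycle. It remains to show that the graph has no bridge, for then $L$ is as in (iii).

Let $x$ be the gluing point corresponding to a bridge. Then $H^1(L,L\setminus\{x\})=\mathbb Z$. Its map to $H^1(L)$ is zero, since the two local branches at $x$ lie in different components of $L\setminus\{x\}$. For a point $x_1$ on the ray over $x$, this is the map $\mathcal H^2(V,x_1)\to H_c^2(V)$. This contradicts Theorem 4.2(b).

For the "if" part, linear equations give (i). For (ii), take dissipative families $(v_i^+)$ and $(v_i^-)$ realizing two cacti. By adding variables $w$ with component $-w$, we may assume that they act on the same $\mathbb R^N$.

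Let $\theta:\mathbb R^N\to[0,1]$ be smooth, compactly supported and equal to one on the unit ball. Replace each $v_i^\pm(x)$ by $-x+\theta(x/R)(v_i^\pm(x)+x)$. For large $R$, this preserves dissipativity and the zero sets. Define

$$F(t,x):=\operatorname{co}\{|t|\,v_i^\pm(x/|t|)\}_i\quad(\pm t>0),\qquad F(0,x):=\{-x\}.$$

This map is Lipschitz, and its feasible set is the cone over the disjoint union of the two cacti. It has the Cl-property by Lemma 2.2. By (8), every $(t^*,x^*)\in\partial C_F(p,(t,x))$ satisfies $\langle x^*,p\rangle\le-c\|p\|^2$, so (4) holds.

To keep only one cactus, use $F(t,x)\times[t-1,t]$. The gradients become $(t^*+p_0,x^*)$, where $p_0$ is the additional multiplier. The Cl-property persists, and so does (4), because $|t^*|$ is bounded by a constant times $\|p\|$.

For (iii), let $t=|t|e^{i\vartheta}\in\mathbb C$ and $y\in\mathbb C$. Take a smooth $2\pi$-periodic function $f\ge0$ and $j\in\{0,1\}$, and set

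$$F(t,y):=\{s|t|f(\vartheta)e^{ij\vartheta/2}:-1\le s\le1\}-y .$$

The gradient of the support function in $y$ is $-p$, so (4) holds. Lemma 2.2, applied to the first term, gives the Cl-property. For $f\equiv1$, the link is an annulus if $j=0$ and a Möbius band if $j=1$. Every necklace is obtained with $j=0$, by letting $f$ vanish on a suitable finite union of points and arcs. ∎

Since semialgebraic sets can be triangulated, Theorem 5.2 also covers all semialgebraic germs of dimension at most three. We finish with two consequences of the dimension formula and some examples.

**Corollary 5.1** *For a constraint (2) with $X=\mathbb R^n$, all nonempty open sets of regular feasible points have the same dimension.*

*Proof.* For $F=g-K$, the codimension of any inner point is that of the affine hull of $K$. Apply Theorem 4.2(c). ∎

**Corollary 5.2** *Let $f:\mathbb R^n\to\mathbb R^k$ have strongly convex components with locally Lipschitz gradients, and let $E$ be its set of efficient solutions for the cone $\mathbb R^k_+$. Then the total local cohomology of $E$ is $0$ or $\mathbb Z$ at every point, and $\dim E=\max_{x\in E}\operatorname{rank}Df(x)$.*

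*Proof.* By scalarization, $E$ is the feasible set of $F(x):=\operatorname{co}\{\nabla f_i(x)\}$. Strong convexity gives $\langle x^*,p\rangle\ge c\|p\|^2$ for $x^*\in\partial C_F(p,x)$, and hence (4). On $E$, we have $\dim F(x)=\operatorname{rank}Df(x)$. Apply Theorem 4.2. ∎

**Example 5.1** The switching set $\{x\in\mathbb R^2:x_1x_2=0\}$ has local cohomology $\mathbb Z^3$ at the origin. More generally, let $S$ consist of the vectors in $\mathbb R^n$ with at most $k$ nonzero coordinates, where $1\le k<n$. Near a point with $k-1$ nonzero coordinates, $S$ is the product of $\mathbb R^{k-1}$ with a star of $2(n-k+1)\ge4$ rays. Such a point cannot be regular. Since regularity is an open condition, $S$ has no regular description at any point with fewer than $k$ nonzero coordinates. The same holds for every homeomorphic copy of $S$ in a Euclidean space.

**Example 5.2** The vanishing constraint $x_2\ge0$, $x_1x_2\le0$ is described by

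$$F(x):=[\min\{x_1,x_2\},\,x_2].$$

This map satisfies (4) and has the Cl-property. Every neighborhood of the origin in the feasible set contains open subsets of dimensions one and two. By Corollary 5.1, this germ has no regular description of the form (2) in finitely many variables, even up to homeomorphism. Regular inclusions therefore describe strictly more sets than regular constraints (2).

**Example 5.3** Let $L$ be an annulus with a segment attached by one endpoint to a boundary point. The total local cohomology of the cone over $L$ is $0$ or $\mathbb Z$ at every point. Nevertheless, Theorem 5.2 excludes a regular description at the apex. Thus the restriction in Theorem 4.2(b) does not follow from the one in Theorem 4.2(a).

## References

1. Dien PH. On the regularity condition for the extremal problem under locally Lipschitz inclusion constraints. Applied Mathematics and Optimization. 1985;13:151-161.
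2. Tinh PN. Optimality conditions for non-Lipschitz vector problems with inclusion constraints. Hue University Journal of Science: Natural Science. 2019;128(1D):5-15.
3. Guddat J, Jongen HTh, Rückmann J. On stability and stationary points in nonlinear optimization. Journal of the Australian Mathematical Society, Series B. 1986;28:36-56.
4. Cornet B, Czarnecki MO. Smooth representations of epi-Lipschitzian subsets of $\mathbb R^n$. Nonlinear Analysis. 1999;37:139-160.
5. Ricceri B. Une propriété topologique de l'ensemble des points fixes d'une contraction multivoque à valeurs convexes. Atti della Accademia Nazionale dei Lincei, Rendiconti. 1987;81:283-286.
6. Dzedzej Z, Gelman BD. Dimension of the solution set for differential inclusions. Demonstratio Mathematica. 1993;26:149-158.
7. Hamada N, Hayano K, Ichiki S, Kabata Y, Teramoto H. Topology of Pareto sets of strongly convex problems. SIAM Journal on Optimization. 2020;30:2659-2686.
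8. Bartl D, Fabian M. Can Pourciau's open mapping theorem be derived from Clarke's inverse mapping theorem easily? Journal of Mathematical Analysis and Applications. 2021;497:124858.
9. Dowker CH. Homology groups of relations. Annals of Mathematics. 1952;56:84-95.
10. Clarke FH. Optimization and Nonsmooth Analysis. New York: Wiley; 1983.
11. Chang KC. Variational methods for non-differentiable functionals and their applications to partial differential equations. Journal of Mathematical Analysis and Applications. 1981;80:102-129.
12. Dold A. Lectures on Algebraic Topology. 2nd ed. Berlin: Springer; 1980.
13. Bredon GE. Sheaf Theory. 2nd ed. New York: Springer; 1997.
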